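\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcounter{algo}
\newcommand{\algobox}[3]{\begin{center}\refstepcounter{algo}\label{#1}%
\fbox{\parbox{6in}{\textbf{Algorithm \thealgo: #2}\par\smallskip #3}}\end{center}}

\renewcommand{\vec}[1]{\mathbf{#1}}
\DeclareMathOperator*{\pr}{\mathbf{Pr}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
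\newcommand{\eps}{\epsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\x}{\vec x}
\newcommand{\y}{\vec y}
\newcommand{\z}{\vec z}
\newcommand{\w}{\vec w}
\newcommand{\va}{\vec a}
\newcommand{\ve}{\vec e}
\newcommand{\vu}{\vec u}
\newcommand{\vv}{\vec v}
\newcommand{\vzeta}{\boldsymbol{\zeta}}
\newcommand{\wstar}{\vec w^{\ast}}
\newcommand{\tO}{\widetilde O}

\title{Near-optimal Learning of Massart Halfspaces without a Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider distribution-free PAC learning of halfspaces in $\R^d$ to error $\eta+\eps$ under Massart noise of rate at most $\eta<1/2$. For targets with margin $\gamma$, efficient learners using $\tO(1/(\gamma^2\eps^2))$ samples were given by Diakonikolas and Zarifis and by Chandrasekaran, Kontonis, Stavropoulos and Tian. Both papers asked for an analogue with no margin assumption. We give one: a polynomial-time improper learner for arbitrary halfspaces that uses $\tO(d/\eps+\eta d/\eps^2)$ samples, regardless of the bit complexity of the examples. If the target has margin $\gamma$, then $d$ can be replaced by $\min\{d,1/\gamma^2\}$. We also prove a Statistical Query lower bound that matches these bounds up to logarithmic factors for $\eta\le 1/3$, improving the known dependence on $d$ and $1/\gamma$ quadratically. Our learner solves a long adaptive sequence of linear programs on a single sample, and it avoids overfitting by keeping the labels differentially private.
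\end{abstract}

\section{Introduction}

This paper asks how many labeled examples a polynomial-time algorithm needs to learn a halfspace under Massart noise~\cite{MN06}. A halfspace is a function $f(\x)=\sign(\wstar\cdot\x-\theta)$ on $\R^d$, with the convention $\sign(0)=1$. When the labels are clean, linear programming reaches error $\eps$ from $\tO(d/\eps)$ examples under any distribution, which is nearly optimal. The noise model we consider is the following.

\begin{definition}[Massart Noise]
A distribution $D$ on $\R^d\times\{\pm1\}$ satisfies the $\eta$-Massart condition with respect to $f$, where $0\le\eta<1/2$, if $\eta(\x):=\pr[y\ne f(\x)\mid\x]$ is at most $\eta$ almost surely. The case $\eta(\x)\equiv\eta$ is Random Classification Noise (RCN)~\cite{AL88}. A learner sees i.i.d.\ examples from $D$ and seeks a hypothesis $h$ for which $\err_D(h):=\pr_{(\x,y)\sim D}[h(\x)\ne y]$ is small. It is \emph{proper} if $h$ is always a halfspace.
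\end{definition}

The sharpest known algorithmic results need an additional assumption.

\begin{definition}[Margin]
The target has margin $\gamma$ if $f(\x)=\sign(\wstar\cdot\x)$ with $\|\wstar\|_2=1$, and almost every example satisfies $\|\x\|_2=1$ and $|\wstar\cdot\x|\ge\gamma$.
\end{definition}

With unlimited computation, $\tO(d/((1-2\eta)\eps))$ examples suffice to come within $\eps$ of the optimal error~\cite{MN06}. For efficient algorithms the benchmark is error $\eta+\eps$, in view of the hardness results of~\cite{DK22,NT22,DKMR22}. It was first attained in~\cite{DGT19}, and by a proper learner in~\cite{CKMY20}. For targets with margin $\gamma$, Diakonikolas and Zarifis~\cite{DZ24} and, independently, Chandrasekaran et al.~\cite{CKST24} brought the sample complexity down to $\tO(1/(\gamma^2\eps^2))$.

Two gaps remain. First, the margin can be exponentially small in $d$ even on the Boolean cube, and arbitrarily small in general. For general halfspaces, the sample size in~\cite{DGT19,CKMY20} grows with the bit complexity of the examples. The learners of~\cite{DKT21,DTK23} avoid this, but use $\poly(d/\eps)$ examples, for a polynomial that is at least quadratic in $d$. Obtaining the right dependence on $d$ is the open problem of~\cite{DZ24}, and~\cite{CKST24} ask specifically for about $d/\eps^2$ examples. Second, the known Statistical Query (SQ) lower bounds are of order at most $\sqrt d/\eps^2$ and $1/(\gamma\eps^2)$~\cite{DDKWZ23a,DDKWZ23b,DZ24}. So even with a margin, the optimal joint dependence on the parameters was not known. We are led to ask:
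\begin{center}
\emph{Can arbitrary Massart halfspaces be learned efficiently from $\tO(d/\eps^2)$ examples,\\ and is this the right bound?}
\end{center}
We show that they can, and that the bound is tight in the SQ model.

\subsection{Our Results and Techniques}

\begin{theorem}[Main Result, Informal]\label{thm:inf}
Let $D$ satisfy the $\eta$-Massart condition with respect to an arbitrary halfspace in $\R^d$. There is a polynomial-time algorithm that draws
\[
\tO\big(d(\eta+\eps)/\eps^2\big)
\]
examples and, with high probability, outputs an efficiently computable $h$ with $\err_D(h)\le\eta+\eps$. If the target has margin $\gamma$, the same holds with $\min\{d,1/\gamma^2\}$ in place of $d$.
\end{theorem}

The formal statements are Theorem~\ref{thm:main} and Corollary~\ref{cor:margin}. The bit complexity of the examples affects only the running time. Up to logarithmic factors, Theorem~\ref{thm:inf} contains the sample bound of~\cite{DZ24,CKST24}, and improves on it when $d\ll1/\gamma^2$ or $\eta+\eps\ll1$. To our knowledge, a distribution-free bound nearly linear in $d$ is new even for RCN. Our second result gives evidence that the bound cannot be improved.

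\begin{theorem}[SQ Lower Bound, Informal]\label{thm:sq-inf}
Let $\eta\le1/3$, and let $1/\gamma$ and $d$ be at least polylogarithmic in $1/\eps$. An SQ algorithm that learns $\gamma$-margin halfspaces under RCN to error $\eta+\eps$ with polynomially many queries needs the accuracy of $\widetilde\Omega((\eta+\eps)/(\gamma^2\eps^2))$ samples. For general halfspaces in $\R^d$, it needs the accuracy of $\widetilde\Omega(d(\eta+\eps)/\eps^2)$ samples.
\end{theorem}

See Theorem~\ref{thm:sq}. The generality of Theorem~\ref{thm:inf} has a price: unlike the learner of~\cite{DZ24}, ours is improper, and its running time is a larger polynomial. For margin halfspaces, Appendix~\ref{app:proper} obtains the bound $\tO((\eta+\eps)/(\gamma^2\eps^2))$ with a proper learner.

\paragraph{Brief Overview of Techniques}
We first relabel a fixed sample $\x^{(1)},\dots,\x^{(n)}$ with noisy labels $\y\in\{\pm1\}^n$. Give the points weights $a_i\ge0$, and let $V\subseteq\R^n$ be the space of vectors $(a_i\,\w\cdot\x^{(i)})_{i}$ for $\w\in\R^d$. As with the Forster transform used in~\cite{DKT21}, the weights can be chosen so that all leverage scores are at most $\alpha=\tO(d/n)$. Then no coordinate of a vector in $V$ carries more than an $\alpha$ fraction of its $\ell_1$-norm. In particular, the noise averages out along the vector $\vv^*\in V$ of the target, and $\y\cdot\vv^*\ge(1-2\eta-\tO(\sqrt\alpha))\|\vv^*\|_1$. A linear program finds a $\vv\in V$ that does equally well; this is the LeakyReLU criterion of~\cite{DGT19}. We pick an index $i$ with probability proportional to $|v_i|$ and predict $\sign(v_i)$, which is wrong with probability at most $\eta+\tO(\sqrt\alpha)$. We then delete the point and repeat.

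The difficulty is that the surviving points, and hence the later weights, depend on the noise. Redrawing the sample whenever the weights become stale can cost another factor of $d$. A union bound fails as well, since $\vv^*$ may be concentrated on only $n/d$ points. We instead keep one sample and make the whole process differentially private in the labels, following the approach to data reuse of~\cite{DFH15,BNS16}. The linear program needs only the projection $P\y$ of $\y$ onto $V$, to within $\eps$ in each coordinate. When $n\approx d/\eps^2$, the Gaussian mechanism can afford to release about one such vector, whereas we need $n$ of them.

Our main technical contribution is that all $n$ projections together cost only polylogarithmically more than one. We show that the leverage scores can be kept small while changing only $O(\log^2n)$ weights per deletion, amortized along a binary tree (Lemma~\ref{lem:struct}). We also show that lowering $k$ weights changes $P$, after a rescaling of its rows, by at most $k\alpha$ in squared Frobenius norm, however much the weights drop (Lemma~\ref{lem:incr}). This is why neither margin nor bit complexity appears. We release only these changes, and set aside the few points whose labels have been exposed too much. Privacy also means that the prediction for a point barely depends on its own label. We can therefore classify a new point by adding it to the sample with a dummy label.

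For the lower bound we plant a rare positive class, as in~\cite{DDKWZ23a}. Their analysis goes through pairwise correlations, which loses a square root. We instead bound the effect of each query directly, by hypercontractivity. Appendix~\ref{app:related} lists the sources of the tools that we adapt.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$. Vectors are in boldface, $v_i$ is the $i$-th coordinate of $\vv$, and $\ve_i$ is the $i$-th standard basis vector. Inequalities between vectors are coordinatewise, $\preceq$ is the positive semidefinite order, and $\|\cdot\|_F$ is the Frobenius norm. The indicator of an event $A$ is $\Ind\{A\}$, and $(t)_+=\max\{t,0\}$. The symbols $\tO$ and $\widetilde\Omega$ hide polylogarithmic factors in the parameters shown and in the inverse failure probability. Points of $\R^d$ are in \emph{general position} if any $d$ of them are linearly independent. When no margin is assumed, examples are given as rational vectors of arbitrary bit length, and ``polynomial time'' allows a polynomial dependence on that length.

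\section{Our Algorithm and its Analysis: Proof of Theorem~\ref{thm:inf}}\label{sec:main}

The learner has two layers. Algorithm~\ref{alg:relabel} privately relabels a fixed sample, and Algorithm~\ref{alg:learn} builds a hypothesis from it. The following claim, proved in Appendix~\ref{app:position}, lets the first layer work with homogeneous halfspaces and points in general position.

\begin{claim}\label{clm:position}
Given $\x^{(1)},\dots,\x^{(n)}\in\Q^d$, one can compute in polynomial time points $\tilde\x^{(1)},\dots,\tilde\x^{(n)}\in\Z^{d+1}$ in general position such that, for every halfspace $f$ on $\R^d$, some $\w\in\R^{d+1}$ satisfies $f(\x^{(i)})\,\w\cdot\tilde\x^{(i)}>0$ for all $i$.
\end{claim}

So fix points $\x^{(1)},\dots,\x^{(n)}\in\Z^d$ in general position, and let $L=\lceil\log_2n\rceil+1$. For a weight vector $\va\in[0,1]^n$ with at least $d$ nonzero entries, define
\[
V(\va)=\big\{(a_i\,\w\cdot\x^{(i)})_{i\in[n]}:\w\in\R^d\big\},\qquad
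\Sigma(\va)=\sum_{i}a_i^2\,\x^{(i)}(\x^{(i)})^\top .
\]
The space $V(\va)$ has dimension $d$. Let $P(\va)$ be the orthogonal projector onto it. The \emph{leverage scores} are $\tau_i(\va)=P(\va)_{ii}=a_i^2(\x^{(i)})^\top\Sigma(\va)^{-1}\x^{(i)}$. They sum to $d$, and $\|P(\va)\ve_i\|_2^2=\tau_i(\va)$. We use two further properties:
\begin{align}
\tau_i(\va')&\ge(a_i'/a_i)^2\,\tau_i(\va)&&\text{if }\va'\le\va\text{ and }a_i>0,\label{eq:mono}\\
\|\vv\|_\infty&\le\max_i\tau_i(\va)\cdot\|\vv\|_1&&\text{if }\vv\in V(\va).\label{eq:spread}
\end{align}
The first holds because $\Sigma(\va')\preceq\Sigma(\va)$. The second holds because $\vv=P(\va)\vv$ and $|P(\va)_{ij}|\le\sqrt{\tau_i(\va)\tau_j(\va)}$.

To lower leverage scores we use a discretized version of the reweighting procedure of~\cite{CLM15}:
\begin{quote}
$\mathrm{Cap}(\va,\omega)$: while $\tau_i(\va)>\omega$ for some $i$, take the smallest such $i$ and multiply $a_i$ by $1-1/(4L)$. Return $\va$.
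\end{quote}
The rounds of the algorithm are arranged in a tree. Let $j(t)$ be the number of ones in the binary expansion of $t$. For $t\ge1$, the \emph{parent} $p(t)$ is obtained from $t$ by clearing its lowest one. For $0\le t<n$ we have $j(t)+1\le L$, so the path $t,p(t),p(p(t)),\dots,0$ has at most $L$ nodes. Moreover,
\begin{equation}\label{eq:cover}
\text{for each $s\ge0$, at most $L$ integers $t<n$ satisfy }p(t)\le s<t,
\end{equation}
since there is at most one such $t$ for each position of the lowest one.

\algobox{alg:relabel}{Private Relabeling}{
\textbf{Input:} Points $\x^{(1)},\dots,\x^{(n)}\in\Z^d$ in general position, labels $\y\in\{\pm1\}^n$, and $\rho,\delta\in(0,1)$.\\
\textbf{Output:} Predictions $\hat\y\in\{\pm1\}^n$.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item Let $\Lambda=2\ln(8n^3/(\rho\delta))$ and $I=[n]$.
\item While $m:=|I|\ge8d$, run the following \emph{phase}. Set $S_0=I$ and
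\[
\Delta=8d/m,\qquad\alpha=L\Delta,\qquad\sigma=36\sqrt{L^3\Lambda\alpha}/\rho,\qquad T=\lceil m/4\rceil .
\]
For \emph{rounds} $t=0,\dots,T-1$:
\begin{enumerate}[itemsep=2pt]
\item Take a copy of $\va^{p(t)}$, set its entries outside $S_t$ to zero, and apply $\mathrm{Cap}(\cdot,(j(t)+1)\Delta)$ to obtain $\va^t$. Let $V_t=V(\va^t)$ and $P_t=P(\va^t)$.
\item Let $\Gamma_t=\mathrm{diag}(a^t_i/a^{p(t)}_i)$, with $0/0=1$, and let $M_t=P_t-\Gamma_tP_{p(t)}$.
\item Draw $\vzeta_t\sim\mathcal N(0,I_n)$. Set $\vec q_t=M_t\y+\sigma P_t\vzeta_t$ and $\z_t=\Gamma_t\z_{p(t)}+\vec q_t$.
\item Find $\vv^t$ maximizing $\z_t\cdot\vv$ over $\vv\in V_t$ with $\|\vv\|_1=1$.
\item Draw $i_t$ with $\pr[i_t=i]=|v^t_i|$, and set $\hat y_{i_t}=\sign(v^t_{i_t})$.
\item Obtain $S_{t+1}$ from $S_t$ by removing $i_t$ and all $i$ with $\sum_{s=0}^t\|M_s\ve_i\|_2^2>8L^2\alpha$.
\end{enumerate}
In round $0$, read $\va^{p(0)}$ as the all-ones vector, and $P_{p(0)}$ and $\z_{p(0)}$ as zero.\\
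At the end of the phase, remove $i_0,\dots,i_{T-1}$ from $I$.
\item Set $\hat y_i=1$ for all $i\in I$, and return $\hat\y$.
\end{enumerate}}

The labels are read only in Step (c). Step (d) is solved by a fixed deterministic algorithm for the linear program with the constraint $\|\vv\|_1\le1$. If its value is positive, every optimizer has norm $1$; otherwise any vector of norm $1$ in $V_t$ is optimal. Since $\vv^t$ is supported on $S_t$, each round labels a new point. Hence there are at most $n$ rounds in total, and the parameters of each phase depend neither on $\y$ nor on the random choices. Each phase multiplies $m$ by at most $3/4$, so there are at most $3L$ phases.

\algobox{alg:learn}{Learning General Halfspaces with Massart Noise}{
\textbf{Input:} Sample access to $D$, the noise bound $\eta$, and $\eps,\delta\in(0,1/2)$.\\
\textbf{Output:} A hypothesis $h:\Q^d\to\{\pm1\}$.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
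\item For a sufficiently large universal constant $C$, set
\[
n=\Big\lceil\frac{Cd(\eta+\eps)}{\eps^2}\ln^6\frac{d}{\eps\delta}\Big\rceil,\qquad
\rho=\frac{\eps}{100(\eta+\eps)},\qquad K=\Big\lceil\frac{3\ln(5/\delta)}{\eps}\Big\rceil .
\]
\item Draw examples $Z_i=(\x^{(i)},y_i)$ from $D$, for $i\in[3n]$.
\item For $t\in\{n+1,\dots,2n\}$ and a random seed $r$, define $h_{t,r}(\x)$ as follows. Shuffle the list $Z_1,\dots,Z_{t-1},(\x,1)$ uniformly, apply Claim~\ref{clm:position} to its points, run Algorithm~\ref{alg:relabel} with parameters $\rho$ and $\delta/(5n)$, and return the prediction for the added point. All random choices are read from $r$.
\item Draw $K$ independent pairs $(t,r)$, with $t$ uniform. Among these $K$ hypotheses, return one with the fewest mistakes on $Z_{2n+1},\dots,Z_{3n}$.
\end{enumerate}}

We analyze the algorithms with exact random variables. Appendix~\ref{app:precision} shows that seeds of $\poly(n)$ bits suffice.

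\begin{theorem}[Main Result]\label{thm:main}
Let $D$ be a distribution on $\Q^d\times\{\pm1\}$ that satisfies the $\eta$-Massart condition with respect to a halfspace, and let $\eps,\delta\in(0,1/2)$. Algorithm~\ref{alg:learn} draws
\[
3n=O\Big(\frac{d(\eta+\eps)}{\eps^2}\log^6\frac d{\eps\delta}\Big)
\]
examples and, with probability at least $1-\delta$, returns $h$ with $\err_D(h)\le\eta+\eps$. Its running time, and the time to evaluate $h$, are polynomial in $n$ and in the bit length of the points involved.
\end{theorem}

A random projection gives the second half of Theorem~\ref{thm:inf}; see Appendix~\ref{app:margin}.

\begin{corollary}\label{cor:margin}
If the target has margin $\gamma$, then error $\eta+\eps$ can be achieved with probability $1-\delta$ in polynomial time from $\tO((\eta+\eps)/(\gamma^2\eps^2))$ examples, in any dimension.
\end{corollary}

Most of the work lies in the analysis of Algorithm~\ref{alg:relabel}. Its guarantee is stated in terms of differential privacy with respect to the labels.

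\begin{definition}[Label Privacy]
A randomized map $\mathcal M$ on $\{\pm1\}^n$ is $(\rho,\beta)$-private if $\pr[\mathcal M(\y)\in A]\le e^\rho\pr[\mathcal M(\y')\in A]+\beta$ for all events $A$ and all $\y,\y'$ that differ in at most one coordinate.
\end{definition}

Integrating over level sets, privacy gives $\E[g(\mathcal M(\y))]\le e^\rho\E[g(\mathcal M(\y'))]+\beta$ for every $[0,1]$-valued function $g$.

\begin{proposition}[Private Relabeling]\label{prop:relabel}
Algorithm~\ref{alg:relabel} runs in polynomial time and is $(\rho,e^{-\Lambda})$-private. Suppose further that $\wstar\cdot\x^{(i)}\ne0$ for all $i$, and that the labels are independent with $\pr[y_i\ne\sign(\wstar\cdot\x^{(i)})]\le\eta$. Let $\mu(\y)$ be the expected number of indices with $\hat y_i\ne y_i$, given $\y$. Then, for a universal constant $C_0$,
\[
\E_{\y}\Big[\big(\mu(\y)-e^{2\rho}\eta n-C_0\,dL^{9/2}\Lambda/\rho\big)_+\Big]\le\delta .
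\]
\end{proposition}

We start with three deterministic lemmas about a single phase. The first says that deletions force few changes of weight. The reason is that the cap rises by $\Delta$ from a parent to its child, so a point must absorb a definite amount of leverage before its weight is touched.

\begin{lemma}[Structural Lemma]\label{lem:struct}
Let $t$ be a round with $|S_t|\ge m/2$. Then $\va^t$ is computed in polynomial time, its support is $S_t$, and $\tau_i(\va^t)\le(j(t)+1)\Delta\le\alpha$ for all $i$. If $t\ge1$, then $\va^t\le\va^{p(t)}$, and these two vectors differ in at most $3L\,|S_{p(t)}\setminus S_t|$ coordinates.
\end{lemma}

\begin{proof}
Call $\va$ \emph{valid} if it has at least $m/2$ nonzero entries and $\tau_i(\va)\ge\Delta/2$ whenever $0<a_i<1$. The indicator vector of $S_0$ is valid. By~\eqref{eq:mono}, zeroing entries preserves validity as long as $m/2$ nonzero entries remain. Now consider a step of $\mathrm{Cap}(\cdot,\omega)$ with $\Delta\le\omega\le L\Delta$. By~\eqref{eq:mono}, the modified index is left with leverage score at least
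\begin{equation}\label{eq:after}
\big(1-\tfrac1{4L}\big)^2\omega\ge\omega-\Delta/2\ge\Delta/2,
\end{equation}
and no other score decreases. So all weight vectors that arise up to round $t$ are valid.

A valid vector has at most $2d/\Delta=m/4$ entries in $(0,1)$, and therefore at least $m/4\ge d$ entries equal to $1$. Let $B=\max_i\|\x^{(i)}\|_2$. The sum of $\x^{(i)}(\x^{(i)})^\top$ over $d$ indices of weight $1$ has determinant at least $1$ and trace at most $dB^2$. Hence $\Sigma(\va)\succeq(dB^2)^{1-d}I_d$, and every entry $a_i\in(0,1)$ satisfies $\Delta/2\le\tau_i(\va)\le a_i^2(dB^2)^d$. Each nonzero weight thus equals $(1-1/(4L))^k$ for some $k=O(L(d\log(2dB)+\log n))$. This bounds both the number of steps of Cap and the bit length of the weights by a polynomial. The claims about the support and the scores, and the inequality $\va^t\le\va^{p(t)}$, now follow from the definition of Cap.

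For the last claim, let $R=S_{p(t)}\setminus S_t$, let $\omega=(j(t)+1)\Delta$, and let $J\subseteq S_t$ be the set of indices modified by Cap in round $t$. For $i\in J$, apply~\eqref{eq:after} to the last modification of $a_i$ and~\eqref{eq:mono} to the later steps. This gives $\tau_i(\va^t)\ge\omega-\Delta/2$. On the other hand, $\tau_i(\va^{p(t)})\le\omega-\Delta$, because $j(p(t))=j(t)-1$. So in passing from $\va^{p(t)}$ to $\va^t$, each score in $J$ rises by at least $\Delta/2$. The scores in $S_t\setminus J$ do not fall, by~\eqref{eq:mono}, and each score in $R$ falls by at most $\alpha$. The sum of the scores is unchanged, so $|J|\Delta/2\le\alpha|R|$. Therefore $|J|+|R|\le(2L+1)|R|\le3L|R|$.
\end{proof}

The second lemma bounds the matrices $M_t$ in terms of which weights changed, regardless of how much they changed.

\begin{lemma}\label{lem:incr}
Let $\va'\le\va$ each have at least $d$ nonzero entries. Let $\Gamma=\mathrm{diag}(a_i'/a_i)$, with $0/0=1$, and let $M=P(\va')-\Gamma P(\va)$. Then the range of $M$ lies in $V(\va')$, and
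\[
\|M\ve_i\|_2\le\sqrt{\tau_i(\va')}+\sqrt{\tau_i(\va)},\qquad
\|M\|_F^2=\sum_i(1-\Gamma_{ii})^2\tau_i(\va)\le\sum_{i:\,a_i'\ne a_i}\tau_i(\va).
\]
\end{lemma}

\begin{proof}
Write $P=P(\va)$ and $P'=P(\va')$. We have $\Gamma V(\va)=V(\va')$, which gives the claim about the range and also $P'\Gamma P=\Gamma P$. The bound on $\|M\ve_i\|_2$ follows from the triangle inequality and $0\le\Gamma_{kk}\le1$ for all $k$. Finally, since $\tr P'=d=\tr P$,
\[
\|M\|_F^2=\tr P'-2\,\tr(P'\Gamma P)+\tr(P\Gamma^2P)=\tr P-2\,\tr(\Gamma P)+\tr(\Gamma^2P)=\sum_i(1-\Gamma_{ii})^2P_{ii}.\qedhere
\]
\end{proof}

The quantity $\|M_t\ve_i\|_2^2$ measures how much round $t$ exposes the label $y_i$. The third lemma shows that Step (f) limits the exposure of every label while removing few points. In particular, the hypothesis of Lemma~\ref{lem:struct} always holds.

\begin{lemma}\label{lem:budget}
In every phase, for all labels and all random choices, we have $|S_t|\ge m/2$ for all $t<T$, and $\sum_{t<T}\|M_t\ve_i\|_2^2\le13L^2\alpha$ for all $i\in[n]$.
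\end{lemma}

\begin{proof}
We prove the first statement by induction; it is clear for $t=0$. Suppose that $|S_t|\ge m/2$ and $t+1<T$. By~\eqref{eq:cover}, a removed index lies in at most $L$ of the sets $S_{p(s)}\setminus S_s$. Since $\|M_0\|_F^2=d=\Delta m/8$, Lemmas~\ref{lem:struct} and~\ref{lem:incr} give
\[
\sum_{s=0}^t\|M_s\|_F^2\le d+3L\alpha\sum_{s=1}^t|S_{p(s)}\setminus S_s|\le d+\tfrac32L^2\alpha m\le2L^2\alpha m .
\]
So at most $m/4$ indices have crossed the threshold $8L^2\alpha$ by the end of round $t$. The only other removed indices are $i_0,\dots,i_t$, and $t+1\le T-1<m/4$. Hence $|S_{t+1}|\ge m/2$.

For the second statement, note that $M_t\ve_i=0$ for all $t$ if $i\notin S_0$. Otherwise, let $s<T$ be the last round with $i\in S_s$. The rounds before $s$ contribute at most $8L^2\alpha$, and round $s$ contributes at most $4\alpha$ by Lemma~\ref{lem:incr}. For $t>s$ we have $\tau_i(\va^t)=0$, so round $t$ contributes at most $\tau_i(\va^{p(t)})$. This is at most $\alpha$, and it is zero unless $p(t)\le s$. By~\eqref{eq:cover}, the total is at most $(8L^2+4+L)\alpha\le13L^2\alpha$.
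\end{proof}

We turn to privacy. The \emph{transcript} is the sequence of pairs $(\vec q_t,i_t)$ over all rounds of all phases. It determines all the weights and the output $\hat\y$.

\begin{lemma}\label{lem:private}
The map from $\y$ to the transcript is $(\rho,e^{-\Lambda})$-private.
\end{lemma}

\begin{proof}
Let $\y$ and $\y'$ differ in coordinate $i$. In each round, $V_t$ and $M_t$ are determined by the earlier part of the transcript. Given that part, $\vec q_t$ is a spherical Gaussian on $V_t$ with variance $\sigma^2$ and mean $M_t\y\in V_t$. Given $\vec q_t$ as well, the law of $i_t$ does not involve the labels. Put $\vec g_t=M_t(\y-\y')/\sigma\in V_t$. For a transcript generated from $\y$, the log-likelihood ratio of $\y$ to $\y'$ is therefore
\[
\mathcal L=\sum\vec g_t\cdot\vzeta_t+\frac12\sum\|\vec g_t\|_2^2 ,
\]
where the sums run over all rounds of all phases. Since $\y-\y'=\pm2\ve_i$, Lemma~\ref{lem:budget} shows that we always have
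\[
\sum\|\vec g_t\|_2^2\le3L\cdot\frac{4\cdot13L^2\rho^2}{36^2L^3\Lambda}\le\frac{\rho^2}{8\Lambda}\le\rho .
\]
Each $\vec g_t$ is fixed before $\vzeta_t$ is drawn, so $\exp(\lambda\sum\vec g_t\cdot\vzeta_t-\frac{\lambda^2}2\sum\|\vec g_t\|_2^2)$ has expectation $1$ for every $\lambda$. Markov's inequality with $\lambda=4\Lambda/\rho$ gives
\[
\pr[\mathcal L>\rho]\le\pr\Big[\sum\vec g_t\cdot\vzeta_t>\rho/2\Big]\le\exp\Big(-\frac{\lambda\rho}2+\frac{\lambda^2\rho^2}{16\Lambda}\Big)=e^{-\Lambda}.
\]
For any event $A$ we conclude that $\pr_{\y}[A]\le\pr_{\y}[A,\ \mathcal L\le\rho]+e^{-\Lambda}\le e^\rho\pr_{\y'}[A]+e^{-\Lambda}$.
\end{proof}

Next we show that privately chosen weights cannot concentrate on the flipped labels. The lemma is a multiplicative variant of the transfer theorems of~\cite{DFH15,BNS16}, and we prove it directly.

\begin{lemma}\label{lem:transfer}
Let $F_1,\dots,F_n\in\{0,1\}$ be independent with $\E[F_i]\le\eta$. Let $\vec c\in[0,\alpha]^n$, with $\sum_ic_i=1$, be the output of a $(\rho,\beta)$-private map of these bits. Then $W=\sum_ic_iF_i$ satisfies
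\[
\pr[W>e^{2\rho}\eta+k\alpha]\le e^{-\rho k}+kn\beta\qquad\text{for every integer }k\ge0 .
\]
\end{lemma}

\begin{proof}
Let $s_k=e^{2\rho}\eta+k\alpha$ and $\pi_k=\pr[W>s_k]$. Fix $k\ge1$, and define $G_i=c_i\Ind\{\sum_{l\ne i}c_lF_l>s_{k-1}\}$. Then
\[
c_i\Ind\{W>s_k\}\le G_i\le c_i\Ind\{W>s_{k-1}\}.
\]
Once the bits other than $F_i$ are fixed, $G_i$ is a $[0,\alpha]$-valued function of $\vec c$. By privacy, its mean when $F_i=1$ is at most $e^\rho$ times its mean under either value of $F_i$, plus $\alpha\beta$. By independence, $\E[F_iG_i]\le\eta(e^\rho\E[G_i]+\alpha\beta)$. Summing over $i$,
\[
s_k\pi_k\le\E[W\Ind\{W>s_k\}]\le\sum_i\E[F_iG_i]\le\eta e^\rho\pi_{k-1}+n\alpha\beta .
\]
Since $s_k\ge e^{2\rho}\eta$ and $s_k\ge\alpha$, we get $\pi_k\le e^{-\rho}\pi_{k-1}+n\beta$. The lemma follows by induction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:relabel}]
The running time follows from Lemmas~\ref{lem:struct} and~\ref{lem:budget}, and privacy from Lemma~\ref{lem:private}. To count mistakes, we define two conditions for each round.

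The first concerns the added noise. Step (c) gives $\z_t-P_t\y=\Gamma_t(\z_{p(t)}-P_{p(t)}\y)+\sigma P_t\vzeta_t$, and $\Gamma_t$ does not increase the $\ell_\infty$-norm. Hence $\|\z_t-P_t\y\|_\infty$ is at most the sum of $\sigma\|P_s\vzeta_s\|_\infty$ over the at most $L$ nodes $s$ on the path from $t$ to $0$. Given the past, each coordinate of $P_s\vzeta_s$ is a centered Gaussian of variance at most $\alpha$. It exceeds $\sqrt{2\alpha\Lambda}$ in absolute value with probability at most $2e^{-\Lambda}$. So, except with probability $2n^2e^{-\Lambda}$, all rounds satisfy
\begin{equation}\label{eq:good1}
\|\z_t-P_t\y\|_\infty\le L\sigma\sqrt{2\alpha\Lambda}\le\kappa-\alpha,\qquad\text{where }\kappa:=52L^{5/2}\Lambda\alpha/\rho .
\end{equation}
(The slack $\alpha$ is used only in Appendix~\ref{app:precision}.)

The second concerns the label noise. Let $F_i=\Ind\{y_i\ne\sign(\wstar\cdot\x^{(i)})\}$. In round $t$, let $\vv^*\in V_t$ be the vector $(a^t_i\,\wstar\cdot\x^{(i)})_i$ divided by its $\ell_1$-norm, and let $W_t=\sum_i|v_i^*|F_i$. Then $\y\cdot\vv^*=1-2W_t$. The vector $\vv^*$ is a function of the transcript, and $\|\vv^*\|_\infty\le\alpha$ by~\eqref{eq:spread}. Apply Lemma~\ref{lem:transfer} with $k=\lceil\Lambda/\rho\rceil\le2\Lambda/\rho$. Except with probability $n(1+kn)e^{-\Lambda}$, all rounds satisfy
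\begin{equation}\label{eq:good2}
W_t\le e^{2\rho}\eta+k\alpha\le e^{2\rho}\eta+\kappa .
\end{equation}
Let $\mathcal B$ be the event that~\eqref{eq:good1} or~\eqref{eq:good2} fails in some round. Using $\Lambda\le e^{\Lambda/2}$,
\[
\pr[\mathcal B]\le4kn^2e^{-\Lambda}\le8n^2e^{-\Lambda/2}/\rho=\delta/n .
\]

Given $\y$ and everything that precedes Step (e), round $t$ makes a mistake with probability $(1-\y\cdot\vv^t)/2$. Every $\vv\in V_t$ has $\y\cdot\vv=(P_t\y)\cdot\vv$. So, outside $\mathcal B$, the optimality of $\vv^t$ gives
\[
\y\cdot\vv^t\ge\z_t\cdot\vv^t-\kappa\ge\z_t\cdot\vv^*-\kappa\ge\y\cdot\vv^*-2\kappa\ge1-2e^{2\rho}\eta-4\kappa ,
\]
and the mistake probability is at most $e^{2\rho}\eta+2\kappa$. Since $T\alpha\le m\alpha=8Ld$, the terms $2\kappa$ add up to $O(dL^{7/2}\Lambda/\rho)$ in each of the at most $3L$ phases. The final step of the algorithm makes at most $8d$ mistakes. Therefore
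\[
\mu(\y)\le e^{2\rho}\eta n+C_0\,dL^{9/2}\Lambda/\rho+n\pr[\mathcal B\mid\y],
\]
and the last term has expectation at most $\delta$.
\end{proof}

It remains to pass from the sample to the distribution. We use the forward and reverse martingale argument of~\cite{ACSZ23}, with the following standard bound, proved in Appendix~\ref{app:chernoff}.

\begin{fact}\label{fct:chernoff}
Let $X_1,\dots,X_n\in[0,1]$ be adapted to a filtration $(\mathcal F_t)_{t\ge0}$, and let $\rho\in(0,1)$. Put $X=\frac1n\sum_tX_t$, $Y=\frac1n\sum_t\E[X_t\mid\mathcal F_{t-1}]$, and $\xi=\ln(1/\beta)/(\rho n)$. Each of the inequalities $X\le e^\rho(Y+\xi)$ and $Y\le e^\rho(X+\xi)$ holds with probability at least $1-\beta$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The learner runs Algorithm~\ref{alg:relabel} $Kn$ times, and an evaluation of $h$ runs it once. This gives the time bounds. For large $C$ we have $\ln(10K/\delta)/(\rho n)\le\eps/100$, so $\xi\le\eps/100$ in each use of Fact~\ref{fct:chernoff} below.

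For $n<t\le2n$, let $\mu_t$ be the expected number of mistakes, given $Z_1,\dots,Z_t$, when these $t$ examples are shuffled, preprocessed, and passed to Algorithm~\ref{alg:relabel} with their actual labels. Given the points and the shuffle, the labels are independent, and by Claim~\ref{clm:position} the hypotheses of Proposition~\ref{prop:relabel} hold in dimension $d+1$. Since $(\cdot)_+$ is convex, the conclusion of the proposition survives averaging over the shuffle. By Markov's inequality and a union bound, with probability at least $1-\delta/5$,
\begin{equation}\label{eq:mu}
\mu_t\le e^{2\rho}\eta t+O\big((d/\rho)\log^{11/2}(n/(\rho\delta))\big)\qquad\text{for all }n<t\le2n .
\end{equation}

Let $\bar\ell_t$ be the leave-one-out error on $Z_1,\dots,Z_t$. That is, $\bar\ell_t$ is the average over $i\le t$ of the probability that the prediction for $\x^{(i)}$ differs from $y_i$, when the label of $Z_i$ is replaced by $1$ in the input. This replacement changes at most one label, and the preprocessing ignores labels. By privacy, $\bar\ell_t\le e^\rho\mu_t/t+1/t$. For large $C$, inequality~\eqref{eq:mu} therefore implies
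\begin{equation}\label{eq:loo}
\bar\ell_t\le e^{3\rho}\eta+\eps/100\qquad\text{for all }n<t\le2n .
\end{equation}

Now let $\ell_t=\pr_r[h_{t,r}(\x^{(t)})\ne y_t]$ and $u_t=\E_r[\err_D(h_{t,r})]$. We compute the conditional mean of $\ell_t$ in two ways. Going forward in time, $\E[\ell_t\mid Z_1,\dots,Z_{t-1}]=u_t$. Going backward, let $\mathcal G_t$ be generated by the multiset $\{Z_1,\dots,Z_t\}$ and by $Z_{t+1},\dots,Z_{2n}$, so that $\mathcal G_{2n}\subseteq\dots\subseteq\mathcal G_n$. Because of the shuffle, $\ell_t$ is symmetric in $Z_1,\dots,Z_{t-1}$, and hence $\mathcal G_{t-1}$-measurable. Given $\mathcal G_t$, the example $Z_t$ is a uniform element of the multiset, so $\E[\ell_t\mid\mathcal G_t]=\bar\ell_t$. Apply Fact~\ref{fct:chernoff} with $\beta=\delta/5$ to each of the two filtrations, and use~\eqref{eq:loo}. With probability at least $1-3\delta/5$,
\begin{equation}\label{eq:avg}
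\frac1n\sum_{t=n+1}^{2n}u_t\le e^{2\rho}\Big(e^{3\rho}\eta+\frac{3\eps}{100}\Big)\le\eta+\frac\eps{10}.
\end{equation}
Here we used $\rho\le1/100$, $e^{5\rho}\le1+6\rho$, and $\rho\eta\le\eps/100$.

Assume~\eqref{eq:avg}. By Markov's inequality, a random pair $(t,r)$ has $\err_D(h_{t,r})>\eta+\eps/2$ with probability at most $(\eta+\eps/10)/(\eta+\eps/2)\le1-\eps/3$. So, except with probability $\delta/5$, one of the $K$ candidates has error at most $\eta+\eps/2$. Finally, apply both inequalities of Fact~\ref{fct:chernoff}, with $\beta=\delta/(10K)$, to the mistakes of each candidate on the last $n$ examples. Except with probability $\delta/5$, the selected hypothesis satisfies
\[
\err_D(h)\le e^{2\rho}(\eta+\eps/2+2\eps/100)\le\eta+\eps .
\]
The failure probabilities add up to $\delta$.
\end{proof}

\section{A Matching SQ Lower Bound: Proof of Theorem~\ref{thm:sq-inf}}\label{sec:sq}

An SQ algorithm~\cite{Kea98} accesses $D$ only through approximate expectations. We use the oracle $\mathrm{VSTAT}(n)$ of~\cite{FGRVX17}, which models the accuracy obtainable from $n$ samples. Given a query $\phi(\x,y)\in[0,1]$ with mean $\mu$ under $D$, it may return any number within $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$ of $\mu$.

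\begin{theorem}[SQ Lower Bound]\label{thm:sq}
Let $c=10^{-5}$, $\eta\in[0,1/3]$, $\eps\in(0,1/12]$, and $2\le q\le c/\gamma^2$. Put $k=\lceil2\gamma^{-2}\ln(1/(\eps\gamma))\rceil$. Suppose that an SQ algorithm learns $\gamma$-margin halfspaces in $\R^{k+1}$ under RCN of rate $\eta$ to error $\eta+\eps$, with probability at least $2/3$, using $\mathrm{VSTAT}(n)$ with
\[
n\le\frac{c\,(\eta+\eps)}{q\,\gamma^2\eps^2}.
\]
Then it makes at least $e^q/2$ queries. The algorithm may be improper.
\end{theorem}

Taking $q=\ln^2(1/(\eps\gamma))$ gives the first part of Theorem~\ref{thm:sq-inf}. For the second, choose $\gamma^2=\Theta(\log(d/\eps)/d)$ so that $k+1\le d$, and pad the examples with zeros.

Let $U$ be the uniform distribution on $\{\pm1\}^k$. For $\vv\in\{\pm1\}^k$ and $r\in[0,1]$, let $U_{\vv}$ be the product distribution on $\{\pm1\}^k$ with mean $r\vv$. The noise operator is $\mathrm T_r\psi(\vv)=\E_{U_{\vv}}[\psi]$. Norms of functions are taken under $U$.

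\begin{fact}[Hypercontractivity; see~{\cite[Chapter 9]{OD14}}]\label{fct:hyper}
For every $q\ge2$ and $g:\{\pm1\}^k\to\R$, we have $\|\mathrm T_{1/\sqrt{q-1}}\,g\|_q\le\|g\|_2$.
\end{fact}

The operator $\mathrm T_s$ multiplies the Fourier coefficients of degree $l$ by $s^l$. So $\mathrm T_s\mathrm T_{s'}=\mathrm T_{ss'}$, and $\|\mathrm T_sg\|_2\le s\|g\|_2$ when $\E[g]=0$ and $s\le1$. With $s=r\sqrt{q-1}$, Fact~\ref{fct:hyper} yields
\begin{equation}\label{eq:hyper}
\big\|\mathrm T_r\psi-\E_U[\psi]\big\|_q\le r\sqrt{q\,\Var_U[\psi]}\qquad\text{for }2\le q\le1/r^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Set $r=8\gamma$, $p=2\eps/(1-2\eta)\le6\eps$, and $\pi=(1-p)\eta+p(1-\eta)=\eta+2\eps\le1/2$. We identify $\vu\in\{\pm1\}^k$ with the unit vector $\x=(\vu/\sqrt k,1)/\sqrt2$, and define three distributions of $(\vu,y)$.
\begin{itemize}[itemsep=1pt]
\item Under $D_0$, we draw $\vu\sim U$ and independently set $y=1$ with probability $\pi$.
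\item $D'_{\vv}$ is a mixture. With probability $1-p$, we draw $\vu\sim U$ and set $y=1$ with probability $\eta$. With probability $p$, we draw $\vu\sim U_{\vv}$ and set $y=1$ with probability $1-\eta$.
\item $D_{\vv}$ is the same mixture, with $U$ conditioned on $\vv\cdot\vu\le rk/4$ and $U_{\vv}$ conditioned on $\vv\cdot\vu\ge3rk/4$.
\end{itemize}
The distribution $D_{\vv}$ has RCN of rate $\eta$ with respect to the halfspace with normal $(\vv/\sqrt k,-r/2)$. This vector has norm at most $\sqrt2$, so the margin is at least $r/8=\gamma$. By Hoeffding's inequality, the total variation distance between $D_{\vv}$ and $D'_{\vv}$ is at most $\nu:=e^{-r^2k/32}\le(\eps\gamma)^4$.

Fix a query $\phi$, with means $\mu_0$ under $D_0$ and $\mu_{\vv}$ under $D_{\vv}$. Let $\psi(\vu)=(1-\eta)\phi(\vu,1)+\eta\phi(\vu,-1)$. Replacing $U_{\vv}$ by $U$ turns $D'_{\vv}$ into $D_0$, so
\[
\E_{D'_{\vv}}[\phi]-\mu_0=p\big(\mathrm T_r\psi(\vv)-\E_U[\psi]\big).
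\]
By convexity of the variance, the law of total variance, and $\pi\le1-\pi$,
\[
\Var_U[\psi]\le\Var_U[\phi(\cdot,1)]+\Var_U[\phi(\cdot,-1)]\le\Var_{D_0}[\phi]/\pi\le\mu_0(1-\mu_0)/\pi .
\]
Apply Markov's inequality to the $q$-th moment in~\eqref{eq:hyper}, and note that $e\,pr\le131\eps\gamma$. For all but an $e^{-q}$ fraction of the vectors $\vv$,
\begin{equation}\label{eq:query}
|\mu_{\vv}-\mu_0|\le131\,\eps\gamma\sqrt{q\,\mu_0(1-\mu_0)/\pi}+\nu .
\end{equation}

We draw two consequences from~\eqref{eq:query}. First, $\mu_0$ is a legal answer to $\phi$ under $D_{\vv}$. Indeed, since $131\sqrt c\le1/2$, the gap $g=|\mu_{\vv}-\mu_0|$ is at most $\frac12\sqrt{\mu_0(1-\mu_0)/n}+\frac1{4n}$. If $g$ exceeded the tolerance, we would have $1/n<g$ and $\mu_0(1-\mu_0)/n\le(\mu_{\vv}(1-\mu_{\vv})+g)/n<2g^2$. Then $g<(1/\sqrt2+1/4)g$, which is impossible.

Second, suppose that $\phi=\Ind\{h(\x)\ne y\}$ for a hypothesis $h$. Then $\mu_0\ge\pi$, because the label is independent of $\x$ under $D_0$. Since $131\gamma\sqrt q\le1/2$, inequality~\eqref{eq:query} gives
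\[
\err_{D_{\vv}}(h)\ge\mu_0-\frac\eps2\sqrt{\frac{\mu_0}\pi}-\nu\ge\frac{\mu_0}\pi\Big(\pi-\frac\eps2\Big)-\nu\ge\eta+\frac{3\eps}2-\nu>\eta+\eps .
\]

Now let the oracle for $D_{\vv}$ answer $\mu_0$ whenever this is legal, and let the algorithm make at most $Q$ queries. Fix its random bits, and consider the queries and the output $h$ that result when every answer is the mean under $D_0$. These do not depend on $\vv$. For all but a $(Q+1)e^{-q}$ fraction of the vectors $\vv$, inequality~\eqref{eq:query} holds for each of these queries and for the error of $h$. For such $\vv$, the algorithm outputs $h$ on $D_{\vv}$ and fails. Averaging over the random bits gives $(Q+1)e^{-q}\ge2/3$, and so $Q\ge e^q/2$.
\end{proof}

\section{Conclusions and Open Problems}

Arbitrary halfspaces can be learned efficiently under Massart noise from $\tO(d(\eta+\eps)/\eps^2)$ examples. For $\eta\le1/3$, this bound and its margin analogue agree with the SQ lower bound up to logarithmic factors. Three questions remain. Can a proper learner achieve the same bound without a margin? What is the right dependence on $1-2\eta$ as $\eta$ approaches $1/2$? Finally, Theorem~\ref{thm:sq} restricts only SQ algorithms, and it would be interesting to derive the same tradeoff from a standard hardness assumption.

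\begin{thebibliography}{DDKWZ23b}\small
\bibitem[Ach03]{Ach03} D.~Achlioptas. Database-friendly random projections: Johnson--Lindenstrauss with binary coins. \emph{J. Comput. Syst. Sci.}, 2003.
\bibitem[ACSZ23]{ACSZ23} I.~Aden-Ali, Y.~Cherapanamjeri, A.~Shetty, and N.~Zhivotovskiy. Optimal PAC bounds without uniform convergence. \emph{FOCS}, 2023.
\bibitem[AL88]{AL88} D.~Angluin and P.~Laird. Learning from noisy examples. \emph{Machine Learning}, 1988.
\bibitem[BFKV98]{BFKV98} A.~Blum, A.~Frieze, R.~Kannan, and S.~Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. \emph{Algorithmica}, 1998.
\bibitem[BNS+16]{BNS16} R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman. Algorithmic stability for adaptive data analysis. \emph{STOC}, 2016.
\bibitem[CKMY20]{CKMY20} S.~Chen, F.~Koehler, A.~Moitra, and M.~Yau. Classification under misspecification: Halfspaces, generalized linear models, and evolvability. \emph{NeurIPS}, 2020.
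\bibitem[CKST24]{CKST24} G.~Chandrasekaran, V.~Kontonis, K.~Stavropoulos, and K.~Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. \emph{NeurIPS}, 2024. arXiv:2501.09851.
\bibitem[CLM+15]{CLM15} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford. Uniform sampling for matrix approximation. \emph{ITCS}, 2015. arXiv:1408.5099.
\bibitem[CSS11]{CSS11} T.-H.~H. Chan, E.~Shi, and D.~Song. Private and continual release of statistics. \emph{ACM Trans. Inf. Syst. Secur.}, 2011.
\bibitem[DDKWZ23a]{DDKWZ23a} I.~Diakonikolas, J.~Diakonikolas, D.~M. Kane, P.~Wang, and N.~Zarifis. Information-computation tradeoffs for learning margin halfspaces with random classification noise. \emph{COLT}, 2023. arXiv:2306.16352.
\bibitem[DDKWZ23b]{DDKWZ23b} I.~Diakonikolas, J.~Diakonikolas, D.~M. Kane, P.~Wang, and N.~Zarifis. Near-optimal bounds for learning Gaussian halfspaces with random classification noise. \emph{NeurIPS}, 2023.
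\bibitem[DF18]{DF18} C.~Dwork and V.~Feldman. Privacy-preserving prediction. \emph{COLT}, 2018.
\bibitem[DFH+15]{DFH15} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Preserving statistical validity in adaptive data analysis. \emph{STOC}, 2015.
\bibitem[DGT19]{DGT19} I.~Diakonikolas, T.~Gouleakis, and C.~Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. \emph{NeurIPS}, 2019.
\bibitem[DK22]{DK22} I.~Diakonikolas and D.~M. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. \emph{COLT}, 2022.
\bibitem[DKMR22]{DKMR22} I.~Diakonikolas, D.~M. Kane, P.~Manurangsi, and L.~Ren. Cryptographic hardness of learning halfspaces with Massart noise. \emph{NeurIPS}, 2022.
\bibitem[DKT21]{DKT21} I.~Diakonikolas, D.~M. Kane, and C.~Tzamos. Forster decomposition and learning halfspaces with noise. \emph{NeurIPS}, 2021. arXiv:2107.05582.
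\bibitem[DNPR10]{DNPR10} C.~Dwork, M.~Naor, T.~Pitassi, and G.~N. Rothblum. Differential privacy under continual observation. \emph{STOC}, 2010.
\bibitem[DTK23]{DTK23} I.~Diakonikolas, C.~Tzamos, and D.~M. Kane. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. \emph{STOC}, 2023. arXiv:2212.03008.
\bibitem[DZ24]{DZ24} I.~Diakonikolas and N.~Zarifis. A near-optimal algorithm for learning margin halfspaces with Massart noise. \emph{NeurIPS}, 2024. arXiv:2501.09691.
\bibitem[FGRVX17]{FGRVX17} V.~Feldman, E.~Grigorescu, L.~Reyzin, S.~Vempala, and Y.~Xiao. Statistical algorithms and a lower bound for detecting planted cliques. \emph{J. ACM}, 2017.
\bibitem[FZ21]{FZ21} V.~Feldman and T.~Zrnic. Individual privacy accounting via a R\'enyi filter. \emph{NeurIPS}, 2021.
\bibitem[HLW94]{HLW94} D.~Haussler, N.~Littlestone, and M.~K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Inf. Comput.}, 1994.
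\bibitem[IKR81]{IKR81} A.~Itai, A.~G. Konheim, and M.~Rodeh. A sparse table implementation of priority queues. \emph{ICALP}, 1981.
\bibitem[Kea98]{Kea98} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM}, 1998.
\bibitem[MCDD26]{MCDD26} M.~Ma, G.~Cao, J.~Diakonikolas, and I.~Diakonikolas. Efficiently learning drifting halfspaces with Massart noise. arXiv:2606.11149, 2026.
\bibitem[MMV26]{MMV26} A.~Mazumdar, P.~Mukherjee, and H.~Vardhan. Rare-tail statistics for learning biased Gaussian halfspaces with label noise. arXiv:2611.24181, 2026.
\bibitem[MN06]{MN06} P.~Massart and \'E.~N\'ed\'elec. Risk bounds for statistical learning. \emph{Ann. Statist.}, 2006.
\bibitem[NT22]{NT22} R.~Nasser and S.~Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. \emph{COLT}, 2022.
\bibitem[O'D14]{OD14} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
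\end{thebibliography}

\appendix
\section*{Appendix}

\paragraph{Organization}
Appendix~\ref{app:related} discusses earlier work and the origin of our tools. Appendix~\ref{app:proper} gives a proper learner for the margin case. Appendix~\ref{app:omitted} contains the proofs deferred from Section~\ref{sec:main}.

\section{Related and Prior Work}\label{app:related}

\subsection{Additional Related Work}
Efficient distribution-free learning of general halfspaces under RCN goes back to~\cite{BFKV98}, with a sample size that depends on the bit complexity. For Gaussian examples and RCN of constant rate,~\cite{DDKWZ23b} give an efficient learner whose worst-case sample complexity is $\tO(d/\eps^2)$. Theorem~\ref{thm:main} attains this rate for every marginal and for Massart noise. More recently,~\cite{MMV26} obtain better rates for Gaussian examples when the noise decays away from the boundary, and~\cite{MCDD26} extend inverse-margin gradient methods to drifting targets with a margin. Neither work covers general halfspaces under arbitrary marginals.

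\subsection{Comparison with Earlier Techniques}
The learners of~\cite{DZ24,CKST24} use each training example once, weighted by roughly $1/\max\{|\w\cdot\x|,\gamma\}$. Their factor $1/\gamma^2$ is the squared norm of the resulting gradients. Our outline is closer to that of~\cite{DGT19,DKT21}, who repeatedly rescale the data, classify a confident part of it, and remove that part. The difference is that all our rounds share one sample of nearly linear size.

Several ingredients are adapted from other areas. Capping leverage scores by lowering few weights is due to~\cite{CLM15}. Thresholds that grow with the depth in a tree are a device from list labeling~\cite{IKR81}. Releasing noisy increments along a binary tree is the continual counting mechanism of~\cite{DNPR10,CSS11}. Dropping points whose individual privacy budget is spent follows~\cite{FZ21}. The link between private prediction and generalization appears in~\cite{DF18}. Leave-one-out prediction goes back to~\cite{HLW94}, and the high-probability form that we use is from~\cite{ACSZ23}. To our knowledge, Lemmas~\ref{lem:struct}--\ref{lem:budget} and the resulting mechanism are new.

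\section{Proper Learning of Margin Halfspaces at Low Noise}\label{app:proper}

For RCN, a sample bound that scales with $\eta+\eps$ appears in~\cite{DDKWZ23a}. We observe that the update rule of~\cite{DZ24} achieves the same scaling under Massart noise once its step size is enlarged.

\begin{proposition}
If the target has margin $\gamma$, then a proper polynomial-time learner achieves error $\eta+\eps$ with probability $1-\delta$ from $\tO((\eta+\eps)/(\gamma^2\eps^2))$ examples.
\end{proposition}

\begin{proof}
Let $\vec g(\w,\x,y)=((1-2\eta)\sign(\w\cdot\x)-y)\,\x/\max\{|\w\cdot\x|,\gamma/2\}$, and let $\err(\w)$ be the error of $\sign(\w\cdot\x)$. Lemma~2.2 of~\cite{DZ24}, in expectation over the sample, states that $\E[\vec g]\cdot(\w-\wstar)\ge2(\err(\w)-\eta)$ whenever $\|\w\|_2\le1$. We have $\|\vec g\|_2\le4\eta/\gamma$ if $\sign(\w\cdot\x)=y$, and $\|\vec g\|_2\le4/\gamma$ otherwise. So if $\err(\w)\ge\eta+\eps$, then
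\[
\E\big[\|\vec g\|_2^2\big]\le\frac{32\,\err(\w)}{\gamma^2}\le\frac{32(\eta+\eps)}{\eps\gamma^2}\,(\err(\w)-\eta).
\]
Start from $\w=0$. For each fresh example, replace $\w$ by the projection of $\w-\lambda\vec g$ onto the unit ball, where $\lambda=\eps\gamma^2/(16(\eta+\eps))$. While $\err(\w)\ge\eta+\eps$, a step lowers $\|\w-\wstar\|_2^2$ in expectation by at least $(4\lambda-2\lambda)(\err(\w)-\eta)\ge2\lambda\eps$. By optional stopping, the expected number of steps until the error first drops below $\eta+\eps$ is at most $1/(2\lambda\eps)$. A run of $\lceil16(\eta+\eps)/(\gamma^2\eps^2)\rceil$ steps therefore contains such an iterate with probability at least $1/2$.

Perform $\lceil\log_2(2/\delta)\rceil$ runs with $\eps/2$ in place of $\eps$. Then select among all iterates as in the last step of the proof of Theorem~\ref{thm:main}, using $O((\eta+\eps)\eps^{-2}\log(1/(\gamma\eps\delta)))$ further examples.
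\end{proof}

\section{Omitted Proofs from Section~\ref{sec:main}}\label{app:omitted}

\subsection{Proof of Claim~\ref{clm:position}}\label{app:position}
Let $k=d+1$. Clear denominators to obtain a positive multiple $\vu^{(i)}\in\Z^k$ of $(\x^{(i)},1)$, and let $B$ be the largest absolute value of an entry of these vectors. Put
\[
Q=kn^k(kB)^k+n^{k^2},\qquad\tilde\x^{(i)}=Q\,\vu^{(i)}+(1,i,\dots,i^{k-1}).
\]
Modulo $Q$, the determinant of any $k$ of these vectors equals a Vandermonde determinant. That determinant is nonzero and has absolute value at most $n^{k^2}<Q$. So the points are in general position.

Let $f$ be a halfspace. Lowering its threshold slightly keeps the labels of the $n$ points and leaves none of them on the boundary. Hence the system $f(\x^{(i)})\,\w\cdot\vu^{(i)}\ge1$, $i\in[n]$, is feasible. A minimal face of this polyhedron is the solution set of some of the constraints taken as equalities. By Cramer's rule, it contains a point $\w$ with $\|\w\|_\infty\le(kB)^k$. For this point, $f(\x^{(i)})\,\w\cdot\tilde\x^{(i)}\ge Q-kn^k(kB)^k>0$. \qed

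\subsection{Proof of Corollary~\ref{cor:margin}}\label{app:margin}
Let $\Pi$ be a $k\times d$ matrix of independent uniform $\pm1/\sqrt k$ entries. For a fixed $\vu\neq 0$ and $s\in(0,1)$, we have $\big|\|\Pi\vu\|_2^2-\|\vu\|_2^2\big|<s\|\vu\|_2^2$ except with probability $2e^{-\Omega(ks^2)}$~\cite{Ach03}. Call a unit vector $\x$ \emph{bad} if $|\Pi\wstar\cdot\Pi\x-\wstar\cdot\x|\ge\gamma/2$. Applying the bound to $\wstar\pm\x$ with $s=\gamma/2$ shows that each $\x$ is bad with probability at most $4e^{-\Omega(k\gamma^2)}$.

Take $k=\lceil C_1\gamma^{-2}\ln(1/(\gamma\eps\delta))\rceil$, and let $N$ be the sample size of Theorem~\ref{thm:main} in dimension $k$ with parameters $\eps/2$ and $\delta/3$. If the constant $C_1$ is large enough, Markov's inequality shows that with probability at least $1-\delta/3$ over $\Pi$, the bad points have mass $\nu\le\min\{\eps/2,\delta/(3N)\}$. Fix such a $\Pi$.

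Map $\x$ to a rounding $\x'\in\Q^k$ of $\Pi\x$ within distance $\gamma/(2\sqrt d)$. Since $\|\Pi\wstar\|_2\le\|\Pi\|_F=\sqrt d$, every example that is not bad has $\sign(\Pi\wstar\cdot\x')=f(\x)$. Let $D'$ be $D$ conditioned on $\x$ not being bad. Under $D'$, the pair $(\x',y)$ satisfies the $\eta$-Massart condition with respect to a halfspace, because its flip probability is an average of values $\eta(\x)\le\eta$. So Theorem~\ref{thm:main} applies to it. Samples of size $N$ from $D$ and $D'$ can be coupled to agree except with probability $N\nu\le\delta/3$, and errors under $D$ and $D'$ differ by at most $\nu\le\eps/2$. Running Algorithm~\ref{alg:learn} on the projected examples from $D$ therefore proves the corollary. \qed

\subsection{Proof of Fact~\ref{fct:chernoff}}\label{app:chernoff}
By convexity, $\E[e^{\lambda X_t}\mid\mathcal F_{t-1}]\le\exp((e^\lambda-1)\E[X_t\mid\mathcal F_{t-1}])$ for every real $\lambda$. Thus $\exp(n\lambda X-n(e^\lambda-1)Y)$ has expectation at most $1$. By Markov's inequality, $\lambda X\le(e^\lambda-1)Y+\ln(1/\beta)/n$ with probability at least $1-\beta$. For the first inequality, take $\lambda=\rho$ and use $e^\rho-1\le\rho e^\rho$. For the second, take $\lambda=-\rho$ and use $1-e^{-\rho}\ge\rho e^{-\rho}$. \qed

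\subsection{Finite Precision}\label{app:precision}
The weights and the matrices $P_t,\Gamma_t,M_t$ are rational, and have polynomial bit length by Lemma~\ref{lem:struct}. Only the random variables need to be approximated. First modify Step (d) to use a rounded copy of $\z_t$, in which each coordinate $z$ is replaced by $\alpha\lfloor z/\alpha+u\rfloor$ for an independent uniform $u\in[0,1]$. Add these copies to the transcript. Their conditional laws do not involve $\y$, so Lemma~\ref{lem:private} is unaffected. The extra error is at most $\alpha$, which~\eqref{eq:good1} allows. Hence Proposition~\ref{prop:relabel} and inequality~\eqref{eq:avg} hold for the modified algorithm.

Its output depends on the Gaussians only through the rounded copies. Suppose that the vectors $\sigma\vzeta_t$, and the uniform variables used for shuffling, rounding and sampling, are known to within $2^{-b}$ in each coordinate. As long as the run has agreed with the exact one, $\z_t$ is known to within $nL2^{-b}$ in each coordinate, whatever the points are. Since $\alpha\ge1/n$, each discrete choice then agrees with the exact one except with probability $\poly(n)2^{-b}$. Such approximations can be sampled from $\poly(n,b)$ random bits, with failure probability $2^{-b}$.

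Consequently, seeds of $\poly(n)$ bits reproduce the law of $h_{t,r}(\x)$ to within total variation distance $\eps/100$, for every sample and every $\x$. This replaces $\eps/10$ by $0.11\eps$ in~\eqref{eq:avg}. Since $(\eta+0.11\eps)/(\eta+\eps/2)\le1-\eps/3$, the rest of the proof of Theorem~\ref{thm:main} is unchanged.

\end{document}
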